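# Sharp regularization thresholds for viscosity iterations for hierarchical variational inequality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a variational inequality governed by a nonexpansive mapping over the fixed point set of another one. We study the iteration in which the upper level has weight $\theta_n\to0$ and a regularizing $\rho$-contraction has weight $\beta_n=o(\theta_n)$. No error bound is assumed. For regularly decaying parameters, every weak cluster point of a bounded sequence of iterates lies within $e^{-(1-\rho)\Lambda}r$ of the solution set, where $r$ is the asymptotic radius of the sequence and $\Lambda$ is an explicit function of the parameters. The constant is attained in every infinite-dimensional Hilbert space. For $\theta_n=n^{-t}$, $0<t<1$, and $\beta_n=b/(n\log n)$, it equals $(2t/(1+t))^{(1-\rho)b}$. Thus $\sum\beta_n=\infty$ is not enough, and the critical size of the regularization for these $\theta_n$ is $1/(n\log n)$. When the upper-level operator is only monotone and Lipschitz continuous, the critical size is $n^{-\min\{1,2t\}}$.

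## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $R,S:C\to C$ be nonexpansive, and put $F=\operatorname{Fix}(R)$. The hierarchical variational inequality problem is to find $x^*\in F$ such that

$$\langle x^*-Sx^*,p-x^*\rangle\ge0,\quad\forall p\in F.\tag{1.1}$$

Its solution set is denoted by $\Omega$. The problem is usually approached through regularized iterations such as

$$y_n=\theta_nSx_n+(1-\theta_n)x_n,\qquad x_{n+1}=\beta_nQy_n+(1-\beta_n)Ry_n,\tag{1.2}$$

where $Q:C\to C$ is a $\rho$-contraction, $0\le\rho<1$, $\theta_n\to0$ and $\beta_n/\theta_n\to0$; see [1–4]. Ceng, Al-Homidan and Ansari [5] studied a three-step version in which $F$ combines two fixed point constraints and a convex minimization problem. Their Theorem 3.1 says, with no error bound, that the weak cluster points of a bounded sequence of iterates belong to $\Omega$. For $\theta_n=n^{-t}$ it requires $t<1/2$ and $n^{1-t}\beta_n\to\infty$. These conditions are used to prove

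$$\|x_{n+1}-x_n\|=o(\theta_n).\tag{1.3}$$

An estimate of the same kind is a hypothesis in [6].

Much less regularization is needed when there is no upper level. If $S=I$, every nonincreasing null sequence with $\sum\beta_n=\infty$ will do [7, 8]. In finite dimensions, compactness also gives hierarchical convergence under a mere divergence condition on the weights [9, 10]. In Hilbert spaces, recent weak convergence theorems for the iterates assume growth conditions or the condition of Attouch and Czarnecki [11]; without them, the results concern averaged or best iterates [12, 13]. For a general monotone upper-level operator, [14] obtains weak convergence of averages under such a condition.

In this paper, we determine how much regularization the conclusion of [5, Theorem 3.1] needs. For parameters satisfying the regularity conditions (H1) and (H2) of Section 3, put

$$n_*=\min\{k\ge1:\theta_k-\theta_{k+1}\le\theta_n^2\},\qquad\Lambda=\liminf_{n\to\infty}\sum_{k=n_*}^{n-1}\beta_k.\tag{1.4}$$

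We prove that the weak cluster points of a bounded sequence of iterates lie within $e^{-(1-\rho)\Lambda}$ times its asymptotic radius of $\Omega$, and that this constant is attained in infinite dimensions. Hence they solve (1.1) for all data if and only if $\Lambda=\infty$. For $\theta_n=n^{-t}$, $0<t<1$, the choice $\beta_n=1/(n\sqrt{\log n})$ therefore works, although (1.3) can fail, while $\beta_n=b/(n\log n)$ does not work for any $b$. For these $\theta_n$ we also find the threshold when $I-S$ is only monotone and Lipschitz continuous. In that case no weight $b/n$ is enough.

The averaging in our upper bound comes from nonlinear ergodic theory [15, 16]. Our examples use orbits that wander on a sphere, as do those of Genel and Lindenstrauss [17] and Hundal [18]. The main new ingredients are inequality (3.2), which limits the speed that a decreasing weight $\theta_k$ can give to the iterates, and a construction that matches this limit.

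## 2 Preliminaries and formulations

We write $A=I-S$ and $s_+=\max\{s,0\}$. The closed unit ball is $B$, and $\iota_Z$ is the function equal to $0$ on $Z$ and $+\infty$ elsewhere. For a bounded sequence, $\omega_w(x_n)$ is the set of weak cluster points, and the asymptotic radius is

$$r(x_n)=\inf_{z\in H}\limsup_{n\to\infty}\|x_n-z\|.$$

A mapping $S$ is pseudocontractive if $I-S$ is monotone. A mapping $G$ is averaged, with constant $c>0$, if

$$\|Gx-Gy\|^2\le\|x-y\|^2-c\|(I-G)x-(I-G)y\|^2.$$

It is firmly nonexpansive if $c=1$, and it is $\zeta$-strictly pseudocontractive if the inequality holds with $c=-\zeta\in(-1,0]$. If $V$ is nonexpansive and $\nu>1$, then $(1-1/\nu)I+V/\nu$ is averaged with constant $\nu-1$. By the Cauchy–Schwarz inequality, a composition of averaged mappings with constants $c_i$ is averaged with constant $(\sum1/c_i)^{-1}$.

**Lemma 2.1** (see [19]) *The following statements hold.*

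(a) *If $S$ is nonexpansive, then $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$.*

(b) *If $A$ is monotone and continuous, $z\in F$, and $\langle Ap,z-p\rangle\le0$ for all $p\in F$, then $z\in\Omega$.*

(c) *If $\|x_n-Rx_n\|\to0$, then $\omega_w(x_n)\subset F$.*

(d) *If $G$ is averaged, $Gp=p$ and $\|Gx-p\|\ge\|x-p\|$, then $Gx=x$.*

Let $\psi$ be proper, convex and lower semicontinuous. Its proximal mapping is firmly nonexpansive and fixes exactly the minimizers of $\psi$. Also, $\operatorname{prox}_\psi(x-a)=\operatorname{prox}_{\psi+\langle a,\cdot\rangle}x$.

**Lemma 2.2** (a) *If $\chi:H\to\mathbb R$ is convex and $\epsilon$-Lipschitz, then $\|\operatorname{prox}_{\psi+\chi}x-\operatorname{prox}_\psi x\|\le\epsilon$.*

(b) *If $\psi\ge\psi(p)+c\|\cdot-p\|$ with $c\ge0$, then $\|\operatorname{prox}_\psi x-p\|\le(\|x-p\|-c)_+$.*

*Proof* By the sum rule, $\operatorname{prox}_{\psi+\chi}x=\operatorname{prox}_\psi(x-a)$ for some subgradient $a$ of $\chi$. This gives (a). For (b), the point $z=\operatorname{prox}_\psi x$ satisfies $\langle x-z,z-p\rangle\ge c\|z-p\|$. Hence $\|x-p\|\,\|z-p\|\ge\|z-p\|^2+c\|z-p\|$. □

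**Lemma 2.3** *Let $D\subset H$ be nonempty, and let $V:D\to H$ be nonexpansive with $\|Vx-x\|\le\epsilon$ on $D$. Then $V$ has a nonexpansive extension to $H$ with the same bound.*

*Proof* The mapping $G=(I-V)/2$ is firmly nonexpansive. By [20], it has a firmly nonexpansive extension $\tilde G$ to $H$ with values in the closed convex hull of $G(D)$. Take $I-2\tilde G$. □

**Lemma 2.4** [21] *If $D_k\ge0$ and $D_{k+1}\le(1-K/k)D_k+ck^{-1-t}$ for large $k$, where $K>t>0$ and $c>0$, then $\limsup k^tD_k\le c/(K-t)$.*

Let $\{\beta_n\}\subset[0,1/2]$ be a nonincreasing null sequence, and put

$$q_n=1-(1-\rho)\beta_n,\qquad\Pi(m,n)=\prod_{k=m}^{n-1}q_k,\qquad\varepsilon_n=\beta_n+\frac1n.$$

We prove the upper bound for sequences in $C$ that satisfy

$$y_n=\theta_nSx_n+(1-\theta_n)x_n,\qquad x_{n+1}=R_ny_n+e_n,\qquad\sum\|e_n\|<\infty.\tag{2.1}$$

Here $R_n:C\to C$ is $q_n$-Lipschitz, and $\|R_{n+1}y-R_ny\|=O(\varepsilon_n-\varepsilon_{n+1})$ uniformly on bounded sets. The mapping $R$ in (1.1) is then $\lim R_n$, and $\|R_ny-Ry\|=O(\varepsilon_n)$ on bounded sets. The choice $R_n=\beta_nQ+(1-\beta_n)R$ gives (1.2) with summable errors.

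The algorithm of [5] has the same $y_n$ and continues with

$$z_n=\beta_nQy_n+(1-\beta_n)TG_ny_n,\qquad x_{n+1}=\sigma_nz_n+\gamma_nG_nz_n+\delta_n\Gamma G_nz_n,\tag{2.2}$$

where $G_n=P_C(I-\lambda(\nabla f+\alpha_nI))$. Whenever we refer to (2.2), we assume the following.

- $T:C\to C$ is nonexpansive, and $\Gamma:C\to C$ is $\zeta$-strictly pseudocontractive.
- $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $0<\lambda<2/L$, $\alpha_n\ge0$ and $\sum\alpha_n<\infty$.
- The set $F_0=\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\operatorname{argmin}_Cf$ is nonempty.
- The weights $\sigma_n,\gamma_n,\delta_n\ge0$ have sum $1$, satisfy $(\gamma_n+\delta_n)\zeta\le\gamma_n$, and have increments $O(n^{-2})$. The limits of $\sigma_n$ and $\delta_n$ are positive.

**Proposition 2.1** *Every bounded sequence generated by (2.2) satisfies (2.1), with $F=F_0$.*

*Proof* The mapping $G=P_C(I-\lambda\nabla f)$ is averaged and has fixed point set $\operatorname{argmin}_Cf$ [22]. The mapping $\gamma_nI+\delta_n\Gamma$ is $(1-\sigma_n)$-Lipschitz [5, Lemma 2.4]. Put

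$$W_n=\sigma_nI+(\gamma_nI+\delta_n\Gamma)G,\qquad R_n=W_n\bigl(\beta_nQ+(1-\beta_n)TG\bigr).$$

These mappings have the required properties, and $\|e_n\|\le\lambda\alpha_n(\|y_n\|+\|z_n\|)$. We have $R=WTG$, where $W=\lim W_n$ is averaged. Clearly $F_0\subset F$.

If $x\in F$ and $p\in F_0$, then $\|x-p\|\le\|TGx-p\|\le\|Gx-p\|\le\|x-p\|$. Lemma 2.1(d) gives $Gx=x$ and $WTx=Tx$. Hence $Tx=x=Wx$, and so $\Gamma x=x$. □

## 3 Main results

Put $\Delta_n=\theta_n-\theta_{n+1}$. We use the following conditions.

- **(H1)** $\theta_n\in(0,1/2]$, $\theta_n\to0$, and $\{\Delta_n\}$ is positive and nonincreasing, with $n\Delta_n=O(\theta_n)$, $n^2\Delta_n\to\infty$ and $\limsup\Delta_{2n}/\Delta_n<1$.
- **(H2)** $\beta_n\in[0,1/2]$ is nonincreasing, $\beta_n/\theta_n\to0$, and either $n\beta_n\to0$ or $\liminf n\beta_n>0$.

It is enough that these hold for large $n$, since changing finitely many parameters changes only finitely many errors $e_n$. Examples for (H1) are $n^{-t}(\log n)^a$ with $0<t<1$, $1/\log n$ and $(\log n)/n$. The letter $M$ denotes constants that do not depend on any index.

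**Lemma 3.1** *Assume (H1) and (H2).*

(a) *$n\theta_n\to\infty$, and $\theta_{\lceil n/K\rceil}=O(\theta_n)$ for each $K\ge1$. If $N=o(n)$, then $\theta_{n-N}/\theta_n\to1$.*

(b) *$\sum_{k\ge m}\Delta_k/k=O(\Delta_m)$. If $m\to\infty$ and $m'/m\to\infty$, then $\Delta_{m'}/\Delta_m\to0$.*

(c) *$n_*\to\infty$ and $n_*/n\to0$. In particular, $\Lambda=\infty$ if $\liminf n\beta_n>0$.*

*Proof* Part (a) follows from $n^2\Delta_n\le Mn\theta_n$ and $\theta_{k+1}\ge(1-M/k)\theta_k$. Part (b) follows from the geometric decay of $\Delta_{2^im}$ in $i$. Since $\Delta_k>0$ and $\theta_n\to0$, we have $n_*\to\infty$. Finally, $\Delta_{\lceil n/K\rceil}=O(\theta_n/n)=o(\theta_n^2)$ for each $K$, so $n_*/n\to0$. □

**Theorem 3.1** *Assume (H1) and (H2), and let $S$ be nonexpansive. Let $\{x_n\}$ be a bounded sequence satisfying (2.1), for instance one generated by (1.2) or (2.2). Then $\Omega\ne\emptyset$ and*

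$$\operatorname{dist}(x,\Omega)\le e^{-(1-\rho)\Lambda}\,r(x_n),\quad\forall x\in\omega_w(x_n).\tag{3.1}$$

*In particular, $\omega_w(x_n)\subset\Omega$ if $\Lambda=\infty$.*

*Proof* We divide the proof into four steps.

**Step 1.** For all integers $1\le m\le n$ and $h\ge0$,

$$\|x_{n+h}-x_n\|^2\le\Pi(m,n)^2\|x_{m+h}-x_m\|^2+M\Bigl(h^2\Delta_m+h\varepsilon_m+\sum_{k\ge m}\|e_k\|\Bigr).\tag{3.2}$$

Fix $h$ and put

$$d_k=x_{k+h}-x_k,\quad d_k'=y_{k+h}-y_k,\quad b_k=Ax_{k+h}-Ax_k,\quad s_k=\theta_k-\theta_{k+h}.$$

The sequence $\{s_k\}$ is nonincreasing, and $0\le s_k\le h\Delta_k$. Since $d_k'=d_k-\theta_kb_k+s_kAx_{k+h}$, Lemma 2.1(a) gives

$$\|d'_k\|^2\le\|d_k-\theta_kb_k\|^2+2s_k\langle Ax_{k+h},d'_k\rangle\le\|d_k\|^2-\frac{\theta_k}2\|b_k\|^2+2s_k\langle Ax_{k+h},d'_k\rangle.$$

With $\phi_k=\langle Ax_k,y_k\rangle$, we have

$$\langle Ax_{k+h},d_k'\rangle=\phi_{k+h}-\phi_k-\langle b_k,y_k\rangle.$$

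Moreover,

$$2s_k\|b_k\|\,\|y_k\|-\frac{\theta_k}2\|b_k\|^2\le\frac{2s_k^2\|y_k\|^2}{\theta_k}\le\frac{Mh^2\Delta_k}k.$$

Let $M_0=\sup|\phi_k|$ and $U_k=2s_k\sum_{i=k}^{k+h-1}(M_0-\phi_i)$. Then $0\le U_k\le Mh^2\Delta_k$. Since $s_{k+1}\le s_k$, we also have $2s_k(\phi_{k+h}-\phi_k)\le U_k-U_{k+1}$.

By (2.1), $\|d_{k+1}\|\le q_k\|d_k'\|+r_k$, where $r_k=M(\varepsilon_k-\varepsilon_{k+h})+\|e_k\|+\|e_{k+h}\|$. Combining these estimates, we obtain

$$\|d_{k+1}\|^2\le q_k^2\bigl(\|d_k\|^2+U_k-U_{k+1}\bigr)+M\bigl(h^2\Delta_k/k+r_k\bigr).$$

Multiply by $\Pi(k+1,n)^2$ and sum over $m\le k<n$. The numbers $\Pi(k,n)^2$ are nondecreasing in $k$ and at most $1$, so summation by parts gives

$$\sum_{k=m}^{n-1}\Pi(k,n)^2(U_k-U_{k+1})\le\sup_{k\ge m}U_k\le Mh^2\Delta_m.$$

Now (3.2) follows from Lemma 3.1(b) and $\sum_{k\ge m}(\varepsilon_k-\varepsilon_{k+h})\le h\varepsilon_m$.

**Step 2.** There are integers $m=m(n)\to\infty$ with $m/n\to0$ such that

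$$\Delta_m=o(\theta_n^2),\qquad\varepsilon_m=o(\theta_n),\qquad\liminf_{n\to\infty}\sum_{k=m}^{n-1}\beta_k\ge\Lambda.\tag{3.3}$$

Suppose first that $n\beta_n\to0$. For each fixed integer $K$, the choice $m=Kn_*$ gives $m/n\to0$ and $\sum_{k=n_*}^{m}\beta_k\to0$. This remains true if $K=K(n)$ tends to infinity slowly enough. Then $\Delta_m=o(\Delta_{n_*})=o(\theta_n^2)$ and $\varepsilon_m=O(1/m)=o(\sqrt{\Delta_m})$, which proves (3.3).

Suppose next that $\liminf n\beta_n>0$. For each fixed $K$, the first two relations in (3.3) hold with $m=\lceil n/K\rceil$, by Lemma 3.1(a). If $K(n)\to\infty$ slowly enough, they still hold, and the sum in (3.3) tends to infinity.

By (3.3), we can also choose integers $N=N(n)$ with

$$N\theta_n\to\infty,\qquad N^2\Delta_m\to0,\qquad N\varepsilon_m\to0.$$

In particular, $N=o(m)$ and $N\beta_m\to0$. Put $\tau=\sqrt{\theta_n/N}$. Then $\tau/\theta_n\to0$ and $\tau N\to\infty$.

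**Step 3.** The iterates are close to their Abel means.

For each large $n$, let $\mathbf i,\mathbf j$ be independent random integers, each taking the value $i\ge0$ with probability $\tau(1-\tau)^i$. Set $x_k=x_1$ for $k<1$, and put

$$\bar x_n=\mathbb E\,x_{n-\mathbf i},\qquad\operatorname{Var}_k=\tfrac12\mathbb E\|x_{k-\mathbf i}-x_{k-\mathbf j}\|^2=\min_{z\in H}\mathbb E\|x_{k-\mathbf i}-z\|^2.$$

Since $\mathbb P(\mathbf i>N)\to0$, values above $N$ contribute $o(1)$ to all expectations below. Uniformly for $0\le i\le j\le N$, inequality (3.2) with $h=j-i$ gives

$$\|x_n-x_{n-(j-i)}\|^2\le\|x_{n-i}-x_{n-j}\|^2+o(1),\tag{3.4}$$

$$\|x_{n-i}-x_{n-j}\|^2\le\Pi(m+N,n)^2\|x_{m+N-i}-x_{m+N-j}\|^2+o(1).\tag{3.5}$$

In (3.5) we used that $\{q_k\}$ is nondecreasing.

For $h\ge1$, we have $\mathbb P(|\mathbf i-\mathbf j|=h)=\frac2{2-\tau}\mathbb P(\mathbf i=h)\ge\mathbb P(\mathbf i=h)$. Thus (3.4) yields $\mathbb E\|x_n-x_{n-\mathbf i}\|^2\le2\operatorname{Var}_n+o(1)$. Together with (3.5), this gives

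$$\|x_n-\bar x_n\|^2=\mathbb E\|x_n-x_{n-\mathbf i}\|^2-\operatorname{Var}_n\le\operatorname{Var}_n+o(1)\le\Pi(m+N,n)^2\operatorname{Var}_{m+N}+o(1).$$

We have $\limsup\operatorname{Var}_{m+N}\le r(x_n)^2$, and Step 2 gives $\limsup\Pi(m+N,n)\le e^{-(1-\rho)\Lambda}$. Therefore

$$\limsup_{n\to\infty}\|x_n-\bar x_n\|\le e^{-(1-\rho)\Lambda}r(x_n).\tag{3.6}$$

**Step 4.** $\omega_w(\bar x_n)\subset\Omega$.

Summation by parts shows that every bounded real sequence $\{g_k\}$ satisfies

$$\sum_{i=0}^N\tau(1-\tau)^i(g_{n-i}-g_{n-i+1})=O(\tau).\tag{3.7}$$

Let $z\in\omega_w(\bar x_n)$, so that $z\in C$, and take $g_k=\|x_k-Rz\|^2$. Since $\|x_{k+1}-Rx_k\|\to0$, we have $g_{k+1}\le\|x_k-z\|^2+o(1)$. Equivalently,

$$\|z-Rz\|^2+2\langle x_k-z,z-Rz\rangle\le g_k-g_{k+1}+o(1).$$

Averaging as in (3.7) and passing to the weak limit gives $z\in F$.

Next, let $p\in F$ and take $g_k=\|x_k-p\|^2$. We have $\|x_{k+1}-p\|\le\|y_k-p\|+M\varepsilon_k+\|e_k\|$. Squaring and using the monotonicity of $A$, we get

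$$2\theta_k\langle Ap,x_k-p\rangle\le g_k-g_{k+1}+M\bigl(\theta_k^2+\varepsilon_k+\|e_k\|\bigr).\tag{3.8}$$

Uniformly for $n-N\le k\le n$, we have $\theta_k/\theta_n\to1$ and $\varepsilon_k/\theta_n\to0$. Dividing (3.8) by $\theta_n$ and averaging gives

$$\langle Ap,\bar x_n-p\rangle\le M\tau/\theta_n+o(1).$$

Hence $\langle Ap,z-p\rangle\le0$, and $z\in\Omega$ by Lemma 2.1(b).

Finally, let $x\in\omega_w(x_n)$. Along a subsequence, $x_n\rightharpoonup x$ and $\bar x_n\rightharpoonup z\in\Omega$. Then (3.1) follows from (3.6) and the weak lower semicontinuity of the norm. □

**Remark 3.1** Theorem 3.1 cannot be proved through (1.3). In (1.2), take $C=[-1,1]$, $R=-I$, $S=I$, $Q=0$ and $x_1=1$. If $n\beta_n\to0$, then $|x_{n+1}-x_n|\ge\prod_{k<n}(1-\beta_k)=n^{-o(1)}$. So (1.3) fails for every $\theta_n=n^{-t}$.

**Theorem 3.2** *Assume (H1), (H2) and $\Lambda<\infty$. Let $H$ be infinite-dimensional, let $v$ be a unit vector, and let $0\le\rho<1$. Put $C=3B$ and $Sx=P_C(x-v)$. There is a nonexpansive mapping $R:C\to B$ with $F=[0,1]v$ and $\Omega=\{0\}$ such that, for $Q=\rho R$, every sequence generated by (1.2), with or without summable errors, has the following properties:*

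(i) *a subsequence converges strongly to $e^{-(1-\rho)\Lambda}v$;*

(ii) *$r(x_n)=1$, so equality holds in (3.1) at this point.*

*The same is true of (2.2) with $T=R$, $\Gamma=I$ and $f=0$. If $n\theta_n^2\to0$, then $R$ can be chosen averaged.*

The example consists of infinitely many stages. In each one, the upper-level step holds the iterate at a distant point until $\theta_k$ falls below a preset level. The iterate is then released and carried to a nonoptimal feasible point. The next lemma provides the holding and the release. We write points of $H$ as $x=(u,\xi)$, where $u=\langle x,v\rangle$ and $\xi\in v^\perp$.

**Lemma 3.2** *Let $\{\theta_k\}$ be positive and nonincreasing. Let $l<m$, $0<\eta\le1/4$, $\xi^*\in v^\perp\cap B$, and put*

$$\varphi(u,\xi)=\theta_m(-u-\eta)_++2\theta_l\Bigl(\frac\eta2\|\xi-\xi^*\|-u-2\eta\Bigr)_+,\qquad p=(-2\eta,\xi^*).\tag{3.9}$$

*Then $\varphi$ is nonnegative, convex, $4\theta_l$-Lipschitz and nonincreasing in $u$. It vanishes if $u\ge-\eta$ and $\|\xi\|\le1$.*

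*Let $\chi:H\to[0,\infty]$ be convex and lower semicontinuous with $\chi(p)=0$, and put $J_kx=\operatorname{prox}_{\varphi+\chi}(x-\theta_kv)$.*

(a) *If $l\le k<m$, then $\|J_kx-p\|\le\bigl(\|x-p\|-\frac\eta4(\theta_k-\theta_m)\bigr)_+$ for all $x$.*

(b) *If $k\ge m$, $u\ge-\eta$, $\|\xi\|\le1$ and $\chi(x)=0$, then $\|J_kx-x\|\le\theta_k$. If in addition $u=-\eta$, then $J_kx=x$.*

*Proof* The properties of $\varphi$ are read off from (3.9). We have $J_k=\operatorname{prox}_\psi$, where $\psi=\varphi+\chi+\theta_k\langle v,\cdot\rangle$.

For (a), put $\mu=\theta_k-\theta_m\in[0,\theta_l]$, $s=u+2\eta$ and $a=\frac\eta2\|\xi-\xi^*\|$. Then

$$\psi(x)-\psi(p)\ge\mu s+2\theta_l(a-s)_+\ge\mu(a+|a-s|)\ge\mu\max\{a,|s|\}\ge\frac{\mu\eta}4\|x-p\|,$$

and Lemma 2.2(b) applies.

In (b), the point $x$ minimizes $\varphi+\chi$, which gives the first assertion. If $u=-\eta$, it also minimizes $\psi$, because $\theta_m(-u'-\eta)_++\theta_k(u'+\eta)\ge0$ for every real $u'$. □

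**Proposition 3.1** *Let $H$ be infinite-dimensional, let $\{\theta_k\}$ be a positive nonincreasing null sequence, and let $q_k\in(0,1]$ be arbitrary. Suppose that along some sequence of quadruples $(l,m,n,\omega)$, with integers $l<m\le n/2$ and $\omega>0$, the following hold:*

(P1) *$l\to\infty$, $\omega\to0$, $n\omega\to\infty$ and $\theta_{\lceil n/2\rceil}/\omega\to0$;*

(P2) *$\sum_{k=l}^{m-1}(1-q_k)\to0$ and $\Pi(m,n)\to\pi_0>0$;*

(P3) *for each $c>0$, the sums $\Sigma_i=\sum_{k=i}^{m-1}(\omega-c(\theta_k-\theta_m))$ satisfy $\Sigma_l\to-\infty$ and $\max_{l\le i\le m}\Sigma_i\to0$.*

*Then there is a nonexpansive $R:H\to B$ with $\operatorname{Fix}(R)=[0,1]v$ such that $\pi_0v$ is a strong cluster point of every sequence satisfying*

$$\sum_k\|x_{k+1}-q_kR(x_k-\theta_kv)\|<\infty.\tag{3.10}$$

*If also $n\omega^2\to0$, then $R$ can be chosen averaged.*

*Proof* **Step 1.** Choice of the stages.

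Fix a smooth even function $g\ge0$ on $\mathbb R$ that is nonincreasing on $[0,\infty)$, is supported in some interval $[-L_0/2,L_0/2]$, and satisfies $\|g\|_2=1$ and $\|g'\|_2,\|g''\|_2\le1$. A sufficiently wide bump will do. The function

$$\kappa(s)=\int g(z)g(z-s)\,dz$$

is nonnegative and vanishes for $s\ge L_0$. It is nonincreasing on $[0,\infty)$, because $g$ is a mixture of indicators of symmetric intervals.

Write $v^\perp$ as an orthogonal sum of infinite-dimensional closed subspaces $Y_j$, $j\ge1$, with projections $P_j$. Embed $L^2(\mathbb R)$ linearly and isometrically in $\mathbb Rv\oplus Y_j$ so that $g$ goes to $v$. Let $w_j(s)$ be the image of $g(\cdot-s_+)$. Then $w_j$ is $1$-Lipschitz, $w_j(s)=v$ for $s\le0$, $w_j(s)\in Y_j$ for $s\ge L_0$, and

$$\langle w_j(s),w_j(s')\rangle=\kappa(|s_+-s'_+|).\tag{3.11}$$

Put $\eta_j=2^{-j-1}$ and $\epsilon_0=1$. Put $\nu_j=1$, or $\nu_j=2^j$ for the last assertion. Select quadruples $(l_j,m_j,n_j,\omega_j)$ successively from the given sequence, setting $\epsilon_j=\omega_j/n_j$ each time. We take each one so far out that $l_j>n_{j-1}$, $n_j\omega_j\ge2L_0$ and

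$$4\theta_{l_j}+3\omega_j\le2^{-j}\epsilon_{j-1},\qquad(\nu_j-1)(n_j\omega_j^2+\omega_j)\le1/j.\tag{3.12}$$

We also require that the sums in (P3), with $c=\eta_j/8$, satisfy $\Sigma_{l_j}\le-j$ and $\max_i\Sigma_i\le1/j$.

**Step 2.** Definition of $R$.

By (3.11), the assignment

$$-\eta_jv+aw_j(s)\mapsto-\eta_jv+aw_j(s-\nu_j\omega_j),\qquad0\le a\le2,\ s\in\mathbb R,$$

does not increase distances, and in particular is well defined. It moves points by at most $2\nu_j\omega_j$. Extend it to $\mathbb Rv\oplus Y_j$ by Lemma 2.3, and take the direct sum with the identity on the orthogonal complement. Call the result $\tilde V_j$, and put $V_j=(1-1/\nu_j)I+\tilde V_j/\nu_j$. Then $\|V_jx-x\|\le2\omega_j$ for all $x$, and

$$V_jx=x\quad\text{if }P_jx=0\text{ and }-\eta_j\le u\le1.\tag{3.13}$$

Since $\sum\omega_j<\infty$, the products $V^{(j)}=V_j\cdots V_1$ converge uniformly to a nonexpansive mapping $V$. It fixes each point of $[0,1]v$.

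Let $\varphi_j$ be the function (3.9) for $l_j,m_j,\eta_j$ and $\xi^*=(1-2\eta_j)w_j(\omega_j(n_j-m_j))\in Y_j$. Define

$$\Phi=\iota_B+\sum_j\bigl(\varphi_j+\epsilon_j\|P_j\cdot\|\bigr),\qquad R=V\operatorname{prox}_\Phi.$$

The series converges, since its terms vanish at $0$ and have summable Lipschitz constants. The set of minimizers of $\Phi$ is $[0,1]v$. As $V0=0$, we have $R(H)\subset B$. If $Rx=x$, then $\|x\|\le\|\operatorname{prox}_\Phi x\|$, so Lemma 2.1(d) gives $\operatorname{Fix}(R)=[0,1]v$. If $\nu_j=2^j$, then $R$ is averaged because $\sum1/(\nu_j-1)<\infty$.

Let $\{x_k\}$ satisfy (3.10); such a sequence is bounded. We follow it through stage $j$ and omit the subscript $j$ from $l,m,n,\omega,\eta,\nu,w$. All limits below are taken as $j\to\infty$. Let $p$ and $J_k$ be as in Lemma 3.2, with $\varphi=\varphi_j$ and

$$\chi=\iota_B+\sum_{i<j}\bigl(\varphi_i+\epsilon_i\|P_i\cdot\|\bigr).$$

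At points of $B\cap(\mathbb Rv\oplus Y_j)$ with $u\ge-2\eta$, including $p$, we have $\chi=0$. At these points (3.13) also gives $V^{(j)}=V_j$.

By (3.12) and Lemma 2.2(a), $\|R(x-\theta_kv)-V^{(j)}J_kx\|\le2\epsilon_j$ for all $x$. Since $n\epsilon_j=\omega$, it follows that

$$x_{k+1}=q_kV^{(j)}J_kx_k+e_k',\qquad\sum_{k=l}^{n-1}\|e'_k\|\to0.\tag{3.14}$$

**Step 3.** $\|x_m-p\|\to0$.

Put $D_k=\|x_k-p\|$. We have $\|V^{(j)}p-p\|\le2\omega$ and $\|p\|\le1$. For $l\le k<m$, Lemma 3.2(a) therefore gives

$$D_{k+1}\le\Bigl(D_k-\frac\eta4(\theta_k-\theta_m)\Bigr)_++2\omega+(1-q_k)+\|e'_k\|.$$

Iterating this inequality, we obtain

$$D_m\le\max\Bigl\{D_l+2\Sigma_l,\ 2\omega+2\max_{l<i\le m}\Sigma_i\Bigr\}+\sum_{k=l}^{m-1}\bigl(1-q_k+\|e_k'\|\bigr)\to0.$$

**Step 4.** $x_n\to\pi_0v$.

For $m\le k\le n$, put

$$\hat x_k=-\eta v+(1-2\eta)\Pi(m,k)\,w(\omega(n-k)).$$

These points lie in $B\cap(\mathbb Rv\oplus Y_j)$ and have $u\ge-\eta$. Also, $\|\hat x_m-p\|=\eta$ and $\hat x_n\to\pi_0v$.

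By Lemma 3.2(b), $J_k\hat x_k=\hat x_k$ whenever $\omega(n-k)\ge L_0$. There are at most $L_0/\omega$ other indices $k<n$, and all exceed $n/2$. Hence

$$\sum_{k=m}^{n-1}\|J_k\hat x_k-\hat x_k\|\le L_0\theta_{\lceil n/2\rceil}/\omega\to0.\tag{3.15}$$

We also have

$$\sum_{k=m}^{n-1}\|q_kV^{(j)}\hat x_k-\hat x_{k+1}\|\to0.\tag{3.16}$$

Indeed, if $\nu=1$, the $k$th term is $(1-q_k)\eta$, and the sum is at most $\eta\log(1/\Pi(m,n))$. If $\nu>1$, the $k$th term increases by at most

$$\|(1-1/\nu)w(s)+w(s-\nu\omega)/\nu-w(s-\omega)\|,\qquad s=\omega(n-k).$$

By Taylor's formula, this is at most $\nu\omega^2$ when $n-k\ge\nu$, and it is always at most $2\omega$. The total increase is at most $\nu(n\omega^2+2\omega)$, which tends to $0$ by (3.12).

The mappings $q_kV^{(j)}$ and $J_k$ are nonexpansive. Hence (3.14)–(3.16) and Step 3 give $\|x_n-\hat x_n\|\le\|x_m-\hat x_m\|+o(1)\to0$. □

*Proof of Theorem 3.2* By (H2) and Lemma 3.1(c), $n\beta_n\to0$. Let $n$ run through a subsequence along which the sum in (1.4) tends to $\Lambda$. Put $m=\lfloor n_*/K\rfloor$ and $l=\lfloor m/2\rfloor$, where $K=K(n)\to\infty$ so slowly that $l\to\infty$ and $\sum_{k=l}^{n_*}\beta_k\to0$. Then (P2) holds with $\pi_0=e^{-(1-\rho)\Lambda}$.

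Since $\Delta_{n_*-1}>\theta_n^2$, Lemma 3.1(b) gives $\Delta_m/\theta_n^2\to\infty$. Choose $\omega$ with $\omega/\theta_n\to\infty$ and $\omega^2/\Delta_m\to0$. If $n\theta_n^2\to0$, we can also arrange that $n\omega^2\to0$. Condition (P1) follows from Lemma 3.1(a).

For $k\le m$ we have $\theta_k-\theta_m\ge(m-k)\Delta_m$. Therefore

$$\Sigma_{m-h}\le\omega h-\frac c2\Delta_mh^2\le\frac{\omega^2}{2c\Delta_m}\to0.$$

For $h=m-l$, the middle expression tends to $-\infty$, because $m^2\Delta_m\to\infty$ and $\omega=o(\sqrt{\Delta_m})$. Since $\Sigma_m=0$, this proves (P3).

Take $R$ from Proposition 3.1. On $2B$ we have $Ax=v$, so $\Omega=\{0\}$. The iteration reads $x_{k+1}=q_kRy_k+e_k$. Thus $\limsup\|x_k\|\le1$, and $y_k=x_k-\theta_kv$ for large $k$. So (3.10) holds, which proves (i). Clearly $r(x_n)\le1$, and (3.1) gives the reverse inequality. Finally, (2.2) with $T=R$, $\Gamma=I$ and $f=0$ is (1.2) with summable errors. □

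**Corollary 3.1** *Assume (H1) and (H2), and let $H$ be infinite-dimensional. For each of the algorithms (1.2) and (2.2), the inclusion $\omega_w(x_n)\subset\Omega$ holds for all data and all bounded sequences of iterates if and only if $\Lambda=\infty$.*

*If moreover $\theta_n=n^{-t}$, $0<t<1$, and $(n\log n)\beta_n\to b\in[0,\infty]$, then the best constant in (3.1) is*

$$\Bigl(\frac{2t}{1+t}\Bigr)^{(1-\rho)b}.$$

*Proof* The first assertion combines Theorems 3.1 and 3.2. In the second, $\Delta_k\sim tk^{-1-t}$, so $\log n_*/\log n\to2t/(1+t)$. Hence $\Lambda=b\log\frac{1+t}{2t}$. □

**Remark 3.2** Under the hypotheses of Theorem 3.1, the classical condition $\sum\beta_n=\infty$ does give feasibility. Indeed, (3.2) with $h=1$ then yields $\|x_{n+1}-x_n\|\to0$, so $\omega_w(x_n)\subset F$. Optimality depends on $\theta_n$ as well. For example, $\beta_n=1/(n\log n)$ gives $\Lambda=\infty$ for $\theta_n=1/\log n$, but $\Lambda<\infty$ for every $\theta_n=n^{-t}$.

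The failure at $1/(n\log n)$ does not depend on the regularity conditions (H1) and (H2).

**Theorem 3.3** *Let $\{\theta_n\}\subset(0,1)$ be nonincreasing, with $n\theta_n\to\infty$ and $\theta_n=O(n^{-t})$ for some $t\in(0,1)$. Let $\{\beta_n\}\subset[0,1/2]$ be any sequence with $\beta_n=O(1/(n\log n))$. Let $H,C,S,\rho$ be as in Theorem 3.2. Then there is a nonexpansive $R:C\to B$ with $\Omega=\{0\}$ such that, for $Q=\rho R$, every sequence generated by (1.2) has a nonzero strong cluster point.*

*Proof* There are infinitely many $l$ with $\theta_{4l}\le2^{-t/2}\theta_{2l}$, since otherwise $2^{it/2}\theta_{2^i}$ would be bounded away from $0$. For these $l$, put $m=4l$, $\omega=m^{-2}$ and $n=\lceil m^{3/t}\rceil$. Then (P1) holds.

We have $\sum_{k=l}^m\beta_k\to0$ and $\sum_{k=m}^n\beta_k=O(1)$, so (P2) holds along a subsequence. Finally, $\Sigma_i\le1/m$ and

$$\Sigma_l\le1/m-c(1-2^{-t/2})\,l\theta_{2l}\to-\infty.$$

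This is (P3), and we conclude as in the proof of Theorem 3.2. □

Inequality (3.2) uses Lemma 2.1(a). When $A$ is only monotone, the threshold is higher.

**Theorem 3.4** *Let $\theta_n=n^{-t}$, $0<t<1$. Let $\{\beta_n\}\subset[0,1/2]$ be nonincreasing, with $\beta_n=o(\theta_n)$ and $n^{\min\{1,2t\}}\beta_n\to b\in[0,\infty]$. In (1.1) and (1.2), allow $S:C\to C$ to be any Lipschitz pseudocontraction.*

(i) *If $b=\infty$, every bounded sequence generated by (1.2) satisfies $\omega_w(x_n)\subset\Omega$.*

(ii) *If $b<\infty$, there are data in a separable Hilbert space, with $C=H$, $S$ affine, $Q=0$ and $\Omega=\{0\}$, for which (1.2) generates a bounded sequence that does not converge weakly to $0$.*

*Proof* (i) We follow the argument of [5]. Put $d_k=\|x_{k+1}-x_k\|$. Since $I-\theta_kA$ is $(1+M\theta_k^2)$-Lipschitz,

$$d_{k+1}\le q_k(1+M\theta_k^2)d_k+M(\Delta_k+\beta_k-\beta_{k+1}).$$

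Let $K>1$. As $b=\infty$, the coefficient of $d_k$ is eventually at most $1-K/k$. Then $D_k=d_k+M\beta_k$ satisfies $D_{k+1}\le(1-K/k)D_k+2Mk^{-1-t}$ for large $k$. Since $K$ is arbitrary, Lemma 2.4 gives (1.3). Hence $\omega_w(x_n)\subset F$ by Lemma 2.1(c).

Inequality (3.8) remains valid for monotone Lipschitz $A$. Dividing it by $\theta_k$ gives $\limsup\langle Ap,x_k-p\rangle\le0$ for each $p\in F$, and Lemma 2.1(b) completes the proof of (i).

(ii) Suppose first that $t\le1/2$, so that $\beta_k=O(\theta_k^2)$. In $\mathbb R^2$, let $R=P_B$, and let $A$ be $K$ times a rotation through a right angle. Then $\Omega=\{0\}$. If $K$ is large, then for all large $k$,

$$\|x_{k+1}\|=(1-\beta_k)\min\Bigl\{1,\sqrt{1+K^2\theta_k^2}\,\|x_k\|\Bigr\}\ge\min\{1/2,\|x_k\|\}.$$

Any $x_1\ne0$ gives the required sequence.

From now on, let $t>1/2$. Then $\beta_k=O(1/k)$ and $\sum\theta_k^2<\infty$. We take $q_k=1-\beta_k$.

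**Step 1.** The data.

Let $H=\mathbb Rv\oplus\bigoplus_jY_j$, where each $Y_j$ is $L^2([0,1];\mathbb C)$ regarded as a real Hilbert space. Let $D$ be the skew operator with $Dv=0$ that acts on each $Y_j$ as multiplication by $\mathrm i\tau$, $\tau\in[0,1]$. Let $w_j\in Y_j$ be the unit vector $\sqrt3(1-\tau)$. Then

$$\kappa(s):=\langle e^{sD}w_j,w_j\rangle=\frac{6(s-\sin s)}{s^3},\qquad\kappa'(s)=\frac{6(3\sin s-s(2+\cos s))}{s^4}.$$

The function $s-3\sin s/(2+\cos s)$ has derivative $(1-\cos s)^2/(2+\cos s)^2$, so $\kappa'\le0$ on $(0,\infty)$. Thus $\kappa$ decreases to $0$, and

$$\langle e^{sD}w_j,Dw_j\rangle=-\kappa'(s)\ge0,\quad\forall s\ge0.\tag{3.17}$$

Choose $c>0$ with $\Pi(m,2m)\ge4c$ for all $m$, and choose $L_0>0$ with $\kappa(L_0)\le c/2$. Put

$$K=\frac{L_0}{c(2^t-1)},\qquad Ax=v+KDx,\qquad S=I-A.$$

Fix $a\in((1+t)/2,1)$. Put $\eta_j=2^{-j-1}$, $l_j=m_j-\lfloor m_j^a\rfloor$, $n_j=2m_j$ and $n_0=1$. The integers $m_j$ are chosen successively so that

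$$l_j>n_{j-1},\qquad4\theta_{l_j}\le\frac{2^{-j}}{n_{j-1}},\qquad\eta_j\sum_{k=l_j}^{m_j-1}(\theta_k-\theta_{m_j})\ge j.\tag{3.18}$$

This is possible because the last sum has order $m_j^{2a-1-t}$. Let $\varphi_j$ be the function (3.9) for $l_j,m_j,\eta_j$ and $\xi^*=w_j$. For $m_j\le k\le n_j$, put $s_k=K\sum_{i=m_j}^{k-1}(\theta_{m_j}-\theta_i)$, and let $w_j'=\exp(s_{n_j}D)w_j$. Define

$$Z=\{(u,\xi):|u|\le1,\ \|\xi\|\le1,\ \langle\xi,Dw_j\rangle\ge0\ \forall j\},\qquad E=\{(u,\xi):u\ge\sup_j\langle\xi,w_j'\rangle-c\}.$$

Let $U$ be the linear isometry that fixes $v$ and equals $\exp(K\theta_{m_j}D)$ on $Y_j$. Finally, put

$$\Phi=\iota_Z+\sum_j\varphi_j,\qquad R=P_E\operatorname{prox}_\Phi U.$$

All three factors of $R$ fix $0$. By Lemma 2.1(d), a fixed point of $R$ is fixed by each factor. Since $\operatorname{Fix}(U)=\mathbb Rv$, we get $F=[0,1]v$ and $\Omega=\{0\}$. The range of $R$ is bounded, so every sequence $x_k=(u_k,\xi_k)$ generated by (1.2) is bounded. Suppose, for a contradiction, that $u_k\to0$.

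**Step 2.** Holding and release.

Consider stage $j$, with the same conventions as in Proposition 3.1. Take $p$ and $J_k$ from Lemma 3.2, with $\varphi=\varphi_j$ and $\chi=\iota_Z+\sum_{i<j}\varphi_i$. The isometry $U_k=U\exp(-K\theta_kD)$ equals $\exp(K(\theta_m-\theta_k)D)$ on $Y_j$, and $Uy_k=U_kx_k-\theta_kv+O(\theta_k^2)$. By (3.18) and Lemma 2.2(a),

$$x_{k+1}=q_kP_Ez_k+e_k',\qquad z_k=J_kU_kx_k,\qquad\sum_{k=l}^{n-1}\|e_k'\|\to0.\tag{3.19}$$

Let $l\le k<m$ and $\mu=\theta_k-\theta_m$. Then $U_kp=p-K\mu Dw_j+O(\theta_k^2)$. The function $\chi+K\mu\langle Dw_j,\cdot\rangle$ is nonnegative, by the definition of $Z$, and vanishes at $p$. Apply Lemma 3.2(a) with this function in place of $\chi$, at the point $U_kx_k+K\mu Dw_j$. We obtain

$$\|z_k-p\|\le(\|x_k-p\|-\eta\mu/4)_++M\theta_k^2.$$

Since $s_n\to\infty$ and $\eta\to0$, we have $p\in E$ for large $j$. Also, $\sum_{k=l}^{m-1}\beta_k\to0$. Hence (3.18) and (3.19) give $\|x_m-p\|\to0$.

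For $m\le k\le n$, put $\hat x_k=(-\eta,\Pi(m,k)e^{s_kD}w_j)$. For $k<n$, (3.17) and Lemma 3.2(b) give

$$J_kU_k\hat x_k=U_k\hat x_k,\qquad\|q_kU_k\hat x_k-\hat x_{k+1}\|=\eta\beta_k.\tag{3.20}$$

Let $k_0$ be the last index with $s_n-s_{k_0}\ge L_0$. For large $j$ and $m\le k<k_0$, the choice of $L_0$ gives $U_k\hat x_k\in E$. Thus (3.19) and (3.20) imply $\|x_{k_0}-\hat x_{k_0}\|\to0$.

**Step 3.** The contradiction.

The increments $s_{k+1}-s_k=K(\theta_m-\theta_k)$ have order $\theta_n$ for $3m/2\le k<n$. Hence $n-k_0=O(1/\theta_n)=o(n)$ and $s_n-s_{k_0}\to L_0$. For $k_0\le k<n$, these increments are $(1+o(1))K(2^t-1)\theta_k$. Therefore

$$\sum_{k=k_0}^{n-1}\theta_k\to c,\qquad\sum_{k=k_0}^{n-1}\beta_k\to0.$$

Put $c_k=\langle P_Ez_k-z_k,v\rangle$. Since $E$ is the epigraph of a $1$-Lipschitz convex function of $\xi$, we have $\|P_Ez_k-z_k\|\le\sqrt2c_k$. The function $\varphi_j+\chi$ is nonincreasing in $u$ on $(-\infty,1]$, and $u_k\le1$ for large $k$. Hence $\langle z_k,v\rangle\ge u_k-\theta_k$, and (3.19) gives

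$$c_k\le u_{k+1}-u_k+\theta_k+M\beta_k+\|e_k'\|.$$

Summing and using $u_k\to0$, we get $\sum_{k=k_0}^{n-1}c_k\le c+o(1)$. By (3.19) and (3.20),

$$\|x_n-\hat x_n\|\le\sqrt2c+o(1).$$

On the other hand, $x_n=q_{n-1}Ry_{n-1}$ lies in $E$, because $E$ is convex and contains $0$. So $\langle x_n,w_j'\rangle\le c+o(1)$, whereas $\langle\hat x_n,w_j'\rangle=\Pi(m,n)\ge4c$. This gives $3c\le\sqrt2c$, a contradiction. □

**Remark 3.3** Our results compare with those of [5] as follows.

(a) For $\theta_n=n^{-t}$ and $\beta_n=n^{-s}$, the inclusion $\omega_w(x_n)\subset\Omega$ is proved in [5] for $0<t<s<1-t$. Among all pairs with $0<t<1$ and $s>t$, Corollary 3.1 shows that it holds for all data exactly when $s\le1$.

(b) Under (H1) and (H2), the condition $\Lambda=\infty$ is necessary as well as sufficient. When it fails, (3.1) gives the exact worst-case error.

(c) As in [5], the iterates are assumed bounded, which is automatic when $C$ is bounded. Our regularity conditions are not implied by those of [5]. We do not characterize arbitrary irregular parameter sequences, and the sharpness of (3.1) is asserted only in infinite dimensions.
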